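# Sharpening the Cost Bounds for Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step size of Hamiltonian Monte Carlo is tuned through the average acceptance probability $a$. Betancourt, Byrne and Girolami supported this practice by placing $N$, the expected number of proposals needed to move, between $1/a$ and an approximate upper bound that grows like $a^{-8+o(1)}$. For product targets satisfying an aperiodicity condition we prove a strictly smaller upper bound, with an error uniform in the dimension. For Gaussian targets we find the best possible limiting bound, and we prove bounds with no error term. The leapfrog integrator satisfies $a^{-1}\le N\le a^{-4}$ in every dimension and at every stable step size, and both exponents are optimal. For general symplectic integrators a finite bound exists exactly when $a>\frac2\pi\arccos\frac13\approx0.784$. On Gaussian targets the limiting bound narrows the second-order tuning window from $[0.651,0.801]$ to $[0.651,0.743]$.

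---

Hamiltonian Monte Carlo proposes moves by integrating Hamilton's equations numerically and corrects the error with a Metropolis test. Large steps make proposals cheap but often rejected. The balance is usually struck by targeting an average acceptance probability, which raises the question of how far that one number determines the cost.

Beskos et al. (2013) minimized a lower bound on the cost for independent, identically distributed targets and obtained the value $0.651$. Betancourt, Byrne and Girolami (2014, Theorem 9), hereafter BBG, added an upper bound minimized at $0.801$. Their bound rests on a Gaussian approximation whose error is not controlled uniformly in the target. The limiting acceptance formula has since been extended to general Gaussian targets (Calvo et al., 2021) and to scaled products (Dobson et al., 2026). Non-asymptotic mixing bounds are also known for step sizes prescribed by the dimension and the smoothness (Apers et al., 2022; Chen et al., 2023). To our knowledge, none of this work lowers the BBG upper bound or bounds the cost by a function of the acceptance probability alone in finite dimension.

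In this paper we do both. We first embed the two known bounds in a one-parameter family. We then limit how much of the Hamiltonian error the initial position can predict, using reversibility for general targets and two geometric inequalities for Gaussian ones. This gives the new bounds, their sharpness and a narrower tuning window. Finally we describe what the results do not cover.

## 1. Relating the Cost to the Acceptance Probability

Let $(q,p)$ have density proportional to $e^{-H}$, so that $q$ follows the target. Let $\Psi$ be the numerical trajectory followed by momentum reversal. For a symmetric symplectic integrator of order $k$ and step size $\epsilon$, $\Psi$ is a volume-preserving involution. Put
$$\Delta=H-H\circ\Psi,\qquad a(q,p)=1\wedge e^{\Delta},\qquad a(q)=\mathbb E[a(q,p)\mid q],\qquad a=\mathbb E\,a(q).$$
Volume preservation gives $\mathbb Ee^\Delta=1$. We exclude the trivial case $a=1$ and write $z=-\Phi^{-1}(a/2)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density.

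With integration time $\tau$, the expected number of integrator steps before the chain moves is $N\tau/\epsilon$, where
$$N=\mathbb E\,[1/a(q)].$$
Jensen's inequality gives
$$1/a\le N\le J:=\mathbb E\,[1/a(q,p)].\tag{1}$$
If $\Delta\sim\mathcal N(-2z^2,4z^2)$, then the average acceptance probability is $2\Phi(-z)$ and $J$ equals
$$U(a)=\frac a2+\Phi(3z)\,e^{4z^2}.$$
The upper bound of BBG is $N\le U(a)+O(\epsilon^k)$.

Such a bound is informative only if its error is uniform in the target. Indeed $J+a-2\le\mathbb E[e^\Delta+e^{-\Delta}-2]$ and $2-a\le1/a$, so
$$0\le N-1/a\le\mathbb Ee^{-\Delta}-1 .$$
For a fixed target the right side is $O(\epsilon^{2k})$ in the expansion of BBG, and $a\to1$. Tuning instead concerns values of $a$ that stay away from $1$.

For independent standard normal variables $Z,Z'$ and $0\le\rho\le1$, define
$$A_{z,\rho}=\mathbb E\Big[1\wedge e^{-2z^2+2z(\rho Z+\sqrt{1-\rho^2}Z')}\,\Big|\,Z\Big],\qquad F(a,\rho)=\mathbb E\,[1/A_{z,\rho}].$$
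Here $\rho^2$ is the share of the error variance that is known in advance. By conditional Jensen, $F$ increases strictly from $F(a,0)=1/a$ to $F(a,1)=U(a)$. The value at $\rho^2=\frac12$ will be central:
$$I(a):=F\big(a,\tfrac1{\sqrt2}\big)=\int\frac{\phi(y)\,dy}{\Phi(-y-s)+e^{-sy-s^2/2}\,\Phi(y)},\qquad s=\sqrt2\,z.\tag{2}$$
This function also appears in the pseudo-marginal analysis of Pitt et al. (2012).

## 2. Controlling Conditional Acceptance Probabilities

This section states five lemmas, which are proved in Appendix A. Readers who want the resulting bounds need only the definitions before turning to Section 3.

### 2.1 Product Targets

Reversing a trajectory changes the sign of its error. To leading order, therefore, the position can predict the whole error only if the prediction changes sign at every move. The first lemma quantifies this for an arbitrary target.

**Lemma 1.** *Let $P$ be the Metropolis-adjusted kernel, let $\mathbb E\Delta^4<\infty$, and put $f(q)=\mathbb E[\Delta\mid q]$. If $\langle f,Pf\rangle\ge-\lambda\|f\|_2^2$, then*
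$$\|f\|_2\le\sqrt{\tfrac{1+\lambda}2}\,\|\Delta\|_2+\|\Delta\|_4^2 .$$

We call an implementation a *product* if $H=\sum_{j=1}^dH_j(q_j,p_j)$ and $\Psi$ acts on each block separately. The blocks are otherwise arbitrary, and $d=1$ is allowed. Let $\Delta_j$, $f_j$ and $P_j$ refer to block $j$ run on its own, and set
$$\sigma^2=\sum_j\mathbb E\Delta_j^2,\qquad \rho^2=\frac1{\sigma^2}\sum_j\mathbb Ef_j^2,\qquad \eta^2=\frac1{\sigma^2}\sum_j\mathbb E\big[\Delta_j^4e^{4|\Delta_j|}\big].$$
The number $\eta$ measures the error of a single block. It is $O(\epsilon^k)$, uniformly in $d$, if $\mathbb E\Delta_j^2\asymp\epsilon^{2k}$ and $\mathbb E[\Delta_j^4e^{4|\Delta_j|}]=O(\epsilon^{4k})$ uniformly in $j$.

**Lemma 2.** *Fix $a_0>0$ and a compact interval $R\subset(0,1)$. There are $\eta_0,C>0$, depending only on $a_0$ and $R$, such that every product with $a\ge a_0$ and $\eta\le\eta_0$ satisfies*
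$$N\le F(a,r)+C\eta\qquad\text{for all }r\in R\text{ with }r\ge\rho .$$
*If $\rho\in R$, then also $|N-F(a,\rho)|\le C\eta$. Moreover $F(a,\cdot)$ is Lipschitz on compact subsets of $[0,1)$, uniformly in $a\ge a_0$.*

The proof splits the error into its conditional mean and a remainder. That splitting is discussed heuristically by Beskos et al. (2013, Section 3.5).

### 2.2 Independence Samplers

Consider an independence sampler with target $\mu$, an equivalent proposal distribution $\nu$, and weight $W=d\mu/d\nu$. Define $a$ and $N$ as before.

**Lemma 3.** *(a) We have $\mathbb E_\mu W\le N\le2\,\mathbb E_\mu W-1/(2-a)$.*

*(b) If $\mu$ is Gaussian and $\log W$ is a nonconstant concave polynomial of degree at most two, then $N\le I(a)$.*

Part (a) slightly refines Deligiannidis and Lee (2018, Lemma 1), by the same argument. The sampler with $\mu=\mathcal N(0,1)$ and $\nu=\mathcal N(-s,1)$ has $N=I(a)$ and $\mathbb E_\mu W=e^{s^2}$. Hence
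$$e^{2z^2}\le I(a)\le2e^{2z^2}.\tag{3}$$
As $a\to0$ we therefore have $I(a)=a^{-4+o(1)}$, whereas $U(a)=a^{-8+o(1)}$.

### 2.3 Gaussian Targets

Take any Gaussian target and any constant mass matrix. In rescaled normal modes, with frequencies $\omega_j$, we have $H=\frac12\sum_j(q_j^2+p_j^2)$. Symmetric symplectic splitting and Runge–Kutta methods act on mode $j$, over the whole trajectory, by a matrix
$$\begin{pmatrix}c_j&b_j\\-\tilde b_j&c_j\end{pmatrix},\qquad c_j^2+b_j\tilde b_j=1\tag{4}$$
(Blanes et al., 2014; Bou-Rabee and Sanz-Serna, 2018). We call any implementation of this form *Gaussian*. With $\beta_j=b_j-\tilde b_j$,
$$\Delta_j=\tfrac12\beta_j\big(\tilde b_jq_j^2-2c_jq_jp_j-b_jp_j^2\big).\tag{5}$$

We call the implementation *stable* if $c_j=\cos\varphi_j$, $b_j=\chi_j\sin\varphi_j$ and $\tilde b_j=\chi_j^{-1}\sin\varphi_j$ for some $\varphi_j$ and some $\chi_j>0$. A method of order $k$ has $\chi_j=1+O((\epsilon\omega_j)^k)$, so $\beta_j=O((\epsilon\omega_j)^k)$ for any number of steps. The usual kick–drift–kick leapfrog is stable when $h:=\epsilon\max_j\omega_j<2$, and it has $\chi_j^{-2}=1-\epsilon^2\omega_j^2/4$. In particular $\chi_j\ge1$.

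**Lemma 4.** *Consider a Gaussian implementation. Let $u_j$ be independent standard normal variables, and put $\zeta=\frac12(\sum_j\beta_j^2u_j^2)^{1/2}$ and $\vartheta=\frac\pi2(1-a)$.*

*(a) The law of $\Delta$ is the mixture of $\mathcal N(-2\zeta^2,4\zeta^2)$ over $\zeta$.*

*(b) For every convex function $g$ on $(0,1]$,*
$$\mathbb E\,g\big(2\Phi(-\zeta)\big)\le\mathbb E\,g\big(2\Phi(-|Z|\tan\vartheta)\big),$$
*with equality when $d=1$.*

*(c) We have $\prod_j(1+\beta_j^2/2)\le\min\{\sin^{-4}(\pi a/2),\ 2e^{2z^2}\}$.*

For $d=1$, part (a) recovers the acceptance formula of Calvo et al. (2021).

The next lemma reduces a stable implementation to independence samplers. It splits an autoregressive proposal at an auxiliary Gaussian variable, a device also used by Titsias and Papaspiliopoulos (2018). Modes with $|c_j|=1$ have $\Delta_j=0$, and we discard them. Let $q^\dagger$ be the proposed position, with the sign of coordinate $j$ changed whenever $c_j<0$. Put $\delta=\max_j|c_j|\beta_j^2$.

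**Lemma 5.** *For a stable Gaussian implementation there is an auxiliary vector $m$ with the following properties.*

*(a) Given $m$, the vectors $q$ and $q^\dagger$ are independent, with Gaussian laws $\mu_m$ and $\nu_m$, and*
$$W_m(x):=\frac{d\mu_m}{d\nu_m}(x)\propto\exp\Big(-\frac12\sum_j(1-\chi_j^{-2})x_j^2\Big),\qquad e^\Delta=\frac{W_m(q^\dagger)}{W_m(q)} .$$

*(b) If all $\chi_j\ge1$, then $M:=\mathbb EW_m(q)\le\prod_j(1+\beta_j^2/2)$.*

*(c) If all $\chi_j\ge1$, $a\ge a_0>0$ and $\delta\le\delta_0(a_0)$, then $a_m=\mathbb E[1\wedge e^\Delta\mid m]$ satisfies $\mathbb EI(a_m)\le I(a)+C(a_0)\,\delta$.*

## 3. Sharp Bounds and the Step Size Criterion

Put $a_*=\frac2\pi\arccos\frac13=0.7836\ldots$

**Theorem 6.** *Fix $a_0>0$.*

*(i) Fix $0\le\lambda<1$. There are $\eta_0,C>0$, depending only on $a_0$ and $\lambda$, such that every product with $a\ge a_0$, $\eta\le\eta_0$ and $\langle f_j,P_jf_j\rangle\ge-\lambda\|f_j\|_2^2$ for all $j$ satisfies*
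$$N\le F\Big(a,\sqrt{\tfrac{1+\lambda}2}\Big)+C\eta .$$
*The leading term is strictly smaller than $U(a)$. For stable Gaussian implementations one may take $\lambda=0$, and $N\le I(a)+O(\max_j|\beta_j|)$ as $\max_j|\beta_j|\to0$, uniformly in the dimension.*

*(ii) Every Gaussian implementation with $a>a_*$ satisfies*
$$N\le K(a):=\frac a2+\frac{\cos\vartheta\,\arccos(-3\sin\vartheta)}{\pi\sqrt{1-9\sin^2\vartheta}},\qquad\vartheta=\frac\pi2(1-a).$$

*(iii) Every stable Gaussian implementation with all $\chi_j\ge1$ satisfies*
$$N\le\min\{a^{-4},\,4I(a)\}.$$
*If $a\ge a_0$, it also satisfies $N\le I(a)+C(a_0)\,\delta$. This part applies to the leapfrog integrator whenever $h<2$, with $\delta\le h^4/(16-4h^2)$.*

Thus for leapfrog on Gaussian targets, $U(a)+O(\epsilon^2)$ improves to $I(a)+O(\epsilon^4)$, uniformly in the dimension and the integration time.

*Proof.* (i) Let $r=\sqrt{(1+\lambda)/2}$. Lemma 1 for each block and Minkowski's inequality give $\rho\le r+\eta$. Lemma 2 then gives $N\le F(a,r+\eta)+C\eta\le F(a,r)+C'\eta$.

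For a stable Gaussian mode, $f_j$ is even by (5). Apply Lemma 5(a) to that mode, and let $q,q''$ be independent draws from $\mu_m$. Rejected moves contribute a nonnegative amount to $\langle f_j,P_jf_j\rangle$. Accepted moves contribute
$$\mathbb E\,\frac{f_j(q)f_j(q'')}{W_m(q)\vee W_m(q'')}=\mathbb E\int_0^\infty\Big(\int_{\{1/W_m>x\}}f_j\,d\mu_m\Big)^2dx\ge0 .$$
So $\lambda=0$ is admissible. By Lemma 4(a), $\Delta_j$ is distributed as $\beta_jZZ'-\beta_j^2Z^2/2$. Hence $\eta\le C\max_j|\beta_j|$ once $\max_j|\beta_j|\le1/10$.

(ii) Differentiation gives $U'(a)=-1-4z\Phi(3z)e^{4z^2}/\phi(z)$, which increases with $a$. So $U$ is convex. With $T=\tan\vartheta$, (1) and Lemma 4 give
$$N\le J=\mathbb E\,U\big(2\Phi(-\zeta)\big)\le\frac a2+\mathbb E\big[e^{4T^2Z^2}\Phi(3T|Z|)\big].\tag{6}$$
The last expectation is finite exactly when $8T^2<1$, that is, when $a>a_*$. Rescaling $Z$ and using $\mathbb E\Phi(x|Z|)=\frac12+\frac1\pi\arctan x$, it equals
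$$\frac1{\sqrt{1-8T^2}}\Big(\frac12+\frac1\pi\arctan\frac{3T}{\sqrt{1-8T^2}}\Big)=K(a)-\frac a2 .$$

(iii) Let $N_m$ be the cost of the independence sampler $(\mu_m,\nu_m)$. Conditional Jensen gives $N\le\mathbb EN_m$. By Lemma 3(a) and the convexity of $x\mapsto1/(2-x)$,
$$N\le2M-\frac1{2-a}.\tag{7}$$
Lemmas 5(b) and 4(c), together with (3), give $N\le4e^{2z^2}\le4I(a)$.

The cubic $a(3-a^2)/2$ interpolates $\sin(\pi a/2)$ at the nodes $-1,-1,0,1,1$. The Hermite remainder is a nonnegative multiple of $a(a^2-1)^2$, so $\sin(\pi a/2)\ge a(3-a^2)/2$ on $[0,1]$. Put $x=1-a^2$. Using the sine bound of Lemma 4(c) in (7), and $1/(2-a)\ge a^2$, we get
$$a^4N\le\frac2{(1+x/2)^4}-(1-x)^3\le\frac2{1+2x}-(1-x)^3=1-\frac{x(1-3x+5x^2-2x^3)}{1+2x}.$$
This is at most $1$, because $1-3x+5x^2-2x^3\ge1-3x+3x^2>0$.

Finally, $\log W_m$ is concave. Lemmas 3(b) and 5(c) give $N\le\mathbb EI(a_m)\le I(a)+C\delta$ when $\delta\le\delta_0$. When $\delta>\delta_0$, the same bound follows from $N\le a_0^{-4}$ after enlarging $C$. ∎

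**Theorem 7.** *(i) For every $a\in(0,1)$ and every $x\in[1/a,I(a)]$, there is a sequence of Gaussian leapfrog implementations with $h\to0$, whose average acceptance probabilities tend to $a$ and for which $N\to x$. Hence the limiting bounds $1/a$ and $I(a)$, and the exponents $1$ and $4$, are optimal.*

*(ii) For every $a\in(0,1)$ there is a stable one-dimensional Gaussian implementation with that average acceptance probability, such that $N\ge\frac{\sqrt3}2K(a)$ if $a>a_*$ and $N=\infty$ if $a\le a_*$.*

*Proof.* (i) Fix $\varphi\in(0,\pi/2]$. Take unit frequencies and $n$ steps of size $2\sin(\varphi/2n)$, so that $c_j=\cos\varphi$. The common value $\beta$ of the $\beta_j$ tends to $0$ as $n\to\infty$. Take $d=\lfloor4z^2/\beta^2\rfloor$.

Then $\zeta\to z$ in probability, so the acceptance probabilities converge to $a$. Also $\eta\to0$, and (5) gives $\rho^2\to\frac12\sin^2\varphi$. By Lemma 2, $N\to F(a,\sin\varphi/\sqrt2)$. These limits fill $(1/a,I(a)]$, and a diagonal sequence gives the left endpoint.

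(ii) In (4) take $c=0$ and $b=1/\tilde b=\chi<1$. With $\kappa=1-\chi^2$,
$$\Delta=\tfrac12\kappa p^2-\tfrac12(\chi^{-2}-1)q^2 .$$
As $\chi$ varies every $a$ occurs, and $a>a_*$ exactly when $\kappa<\frac12$. Let $p'$ be an independent copy of $p$. Since $\log a(q,p)$ is a 1-Lipschitz function of $\Delta$,
$$a(q)\,\mathbb E\Big[\frac1{a(q,p)}\,\Big|\,q\Big]=\mathbb E\Big[\cosh\log\frac{a(q,p')}{a(q,p)}\,\Big|\,q\Big]\le\mathbb E\cosh\frac{\kappa(p'^2-p^2)}2=\frac1{\sqrt{1-\kappa^2}} .$$
Thus $N\ge\sqrt{1-\kappa^2}\,J$. As $d=1$, $J$ equals the right side of (6). ∎

A standard integrator attains the threshold. On the standard normal target, one drift–kick–drift Verlet step of size $\sqrt2$ has $c=0$ and $\chi^2=\frac12$. It is well inside its stability region and accepts $78\%$ of its proposals. Yet $N=\infty$, while $U(a_*)\approx1.47$.

The leapfrog bound also survives randomization.

**Corollary 8.** *Run leapfrog on a Gaussian target, drawing the step size and the number of steps afresh for each proposal, independently of the state. If every step size is stable, then $a^{-1}\le N\le a^{-4}$.*

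*Proof.* Let $\xi$ denote the random parameters, so that $a(q)=\mathbb E_\xi a_\xi(q)$ and $a=\mathbb Ea_\xi$. Put $w=a_\xi^4$. Cauchy–Schwarz gives $(\mathbb Ew)^2/a(q)\le\mathbb E_\xi[w^2/a_\xi(q)]$. Averaging over $q$ and applying Theorem 6(iii) gives $N\le1/\mathbb Ew\le a^{-4}$. ∎

The function $I$ also bounds the cost of an effective sample. Let $T_j$ be the integrated autocorrelation time of $q_j$. Without the Metropolis test it would be $T_j^0=(1+c_j)/(1-c_j)$.

**Theorem 9.** *Under the hypotheses of Theorem 6(iii), every mode with $0\le c_j<1$ satisfies $T_j+1\le4I(a)\,(T_j^0+1)$.*

The proof is in Appendix A.4.

For tuning, consider the scaling regime in which $z\propto\epsilon^k$ and the error terms vanish. The cost is then proportional to $N/z^{1/k}$. For $k=2$, numerical evaluation gives the following values, which are not used in any proof.

| Bound on $N$ | Minimizing $a$ | Minimum of bound$/\sqrt z$ |
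|---|---|---|
| $1/a$ | 0.651 | 2.28 |
| $I(a)$ | 0.743 | 2.54 |
| $U(a)$ | 0.801 | 2.79 |

Whenever $\lambda=0$ is admissible, and in particular on Gaussian targets, tuning to $0.743$ costs at most about $11\%$ more than the optimum in this regime. The guarantee from $U$ is $22\%$.

## 4. Limitations of the Bounds

Some restriction on the target is unavoidable. Take leapfrog with $V=q^4/4$, any step size and any number of steps. For large $q$ and $|p|\le q^{5/2}$, the first step gives $|q_1|\ge\epsilon^2q^3/4$. The recursion $q_{i+1}=2q_i-q_{i-1}-\epsilon^2q_i^3$ then keeps $|q_i|$ increasing, so $\Delta\le q^5-cq^{12}$ for some $c>0$. Hence $a(q)\le3e^{-q^5/2}$ for large $q$, and $N=\infty$. This is the tail instability studied by Livingstone et al. (2019).

Theorem 6(i) allows a dependent non-Gaussian target as a single block, but its error is then small only when $a$ is close to $1$. We have not proved a dimension-free bound for such targets. Like BBG, we do not treat integration times that depend on the state.

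## 5. Conclusions and Future Work

The two earlier bounds correspond to a position that predicts none, or all, of the Hamiltonian error. For products with small block errors, reversibility excludes the second extreme unless some block is nearly periodic. For Gaussian targets the predictable share of the variance is asymptotically at most one half. At finite step size the choice of integrator matters: the two forms of Verlet have the same order, but only one has a finite cost bound at every acceptance probability.

We conjecture that leapfrog satisfies $N\le I(a)$, with no error term, on every Gaussian target and at every stable step size. Theorem 6 proves this when $\delta=0$, and up to a factor of $4$ in general.

## Appendix A. Proofs

### A.1 Product Targets

*Proof of Lemma 1.* The measure with density $a(q,p)e^{-H}=e^{-H}\wedge e^{-H\circ\Psi}$ is invariant under $\Psi$, and $\Delta\circ\Psi=-\Delta$. Writing $q'$ for the proposed position,
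$$\|f\|_2^2=\mathbb E[\Delta f(q)]=\tfrac12\mathbb E\big[a(q,p)\,\Delta\,(f(q)-f(q'))\big]+\mathbb E\big[(1-a(q,p))\,\Delta f(q)\big].$$
We have $1-a(q,p)\le|\Delta|$ and
$$\mathbb E\big[a(q,p)(f(q)-f(q'))^2\big]=2\langle f,(1-P)f\rangle\le2(1+\lambda)\|f\|_2^2 .$$
Apply Cauchy–Schwarz to both terms. ∎

*Proof of Lemma 2.* We use the following theorem of Rio (2009); see also Bobkov (2018). If $S=\sum_jX_j$ is a sum of independent centered variables with $\operatorname{Var}S=v^2>0$, then for a universal constant $C$ the quadratic Wasserstein distance satisfies
$$\mathcal W_2^2\big(S,\mathcal N(0,v^2)\big)\le Cv^{-2}\sum_j\mathbb EX_j^4 .\tag{8}$$

*Moments.* Cauchy–Schwarz gives $\sum_j\mathbb E|\Delta_j|^3e^{|\Delta_j|}\le\eta\sigma^2$. Taylor expansion of $\mathbb Ee^{\Delta_j}=1$ gives
$$|\mathbb E\Delta+\sigma^2/2|\le\eta\sigma^2,\qquad\sum_j(\mathbb E\Delta_j)^2\le\eta^2\sigma^2 .$$
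Expanding $e^{tx}-t(e^x-1)$ in $x$, for $t=\frac12$ and $t=-4$, gives
$$\mathbb Ee^{\Delta_j/2}\le1-\tfrac18\mathbb E\Delta_j^2+\mathbb E|\Delta_j|^3e^{|\Delta_j|},\qquad\mathbb Ee^{-4\Delta_j}\le1+10\,\mathbb E\Delta_j^2e^{4|\Delta_j|}.$$
For $\eta\le1/16$ the first inequality yields $a_0\le a\le\mathbb Ee^{\Delta/2}\le e^{-\sigma^2/16}$, so $\sigma\le C$. The second, with $x^2e^{4|x|}\le e^4x^2+x^4e^{4|x|}$, then yields $\mathbb Ee^{-4\Delta}\le C$.

*Revealing some momenta.* Let $\mathcal F_j$ be generated by $q_j$, an independent coin, and also $p_j$ if the coin shows heads. Put $g_j=\mathbb E[\Delta_j\mid\mathcal F_j]$. Since $\rho\le r<1$, we can choose the probability of heads so that $\sum_j\mathbb Eg_j^2=r^2\sigma^2$.

Let $\mathcal F$ be generated by all the $\mathcal F_j$, and put $A=\mathbb E[a(q,p)\mid\mathcal F]$. Then $N\le\mathbb E[1/A]$, with equality when $r=\rho$. Also $\mathbb EA^{-4}\le1+\mathbb Ee^{-4\Delta}\le C$.

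*Gaussian approximation.* Write $\Delta=\mathbb E\Delta+X+Y$, where $X=\sum_j(g_j-\mathbb Eg_j)$ and $Y=\sum_j(\Delta_j-g_j)$. The standard deviation of $X$ is within $\eta\sigma$ of $r\sigma$. By (8), $X$ can be coupled with a standard normal $Z$ so that $\|X-r\sigma Z\|_2\le C\eta$.

Given $\mathcal F$, the summands of $Y$ are independent and centered. The conditional variance $v^2$ of $Y$ is a sum of independent terms, with mean $\bar v^2=(1-r^2)\sigma^2$ and variance at most $\eta^2\sigma^2$. Conditionally on $\mathcal F$,
$$\mathcal W_2^2\big(Y,\mathcal N(0,\bar v^2)\big)\le\frac C{\bar v^2}\Big(\sum_j\mathbb E[(\Delta_j-g_j)^4\mid\mathcal F]+(v^2-\bar v^2)^2\Big).$$
When $v^2\ge\bar v^2/2$ this follows from (8) and the triangle inequality. Otherwise it follows from the trivial bound $v^2+\bar v^2$. The right side has expectation at most $C\eta^2$.

The function $1\wedge e^x$ is 1-Lipschitz, so $\|A-A_{\sigma/2,r}\|_2\le C\eta$. Taking expectations gives $|a-2\Phi(-\sigma/2)|\le C\eta$. As $z$ and $\sigma$ are bounded, $|z-\sigma/2|\le C\eta$, and therefore $\|A-A_{z,r}\|_2\le C\eta$. Hölder's inequality now gives
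$$\big|\mathbb E[1/A]-F(a,r)\big|\le\|A-A_{z,r}\|_2\,\|1/A\|_4\,\|1/A_{z,r}\|_4\le C\eta .$$
The same inequality, applied to $A_{z,r}$ and $A_{z,r'}$, proves the Lipschitz claim. ∎

### A.2 Independence Samplers

*Proof of Lemma 3.* (a) Let $W,W'$ be the weights of two independent draws from $\mu$. The acceptance probability at weight $W$ is $\mathbb E[1/(W\vee W')\mid W]$. It lies between $1/\mathbb E[W\vee W'\mid W]$ and $1/W$, so
$$\mathbb EW\le N\le2\,\mathbb EW-\mathbb E[W\wedge W'].$$
Since $\mathbb E[1/W]=1$, we have $\mathbb E[1/(W\wedge W')]=2-a$. Jensen's inequality gives $\mathbb E[W\wedge W']\ge1/(2-a)$.

(b) Ehrhard's (1983) inequality states that $\Phi^{-1}\circ\mu$ is concave under Minkowski convex combinations of convex sets. We apply it to sublevel sets, as do Paouris and Valettas (2018). It shows that $x\mapsto\Phi^{-1}(\mu\{-\log W\le x\})$ is concave, so its inverse is convex.

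Let $\ell$ be the decreasing rearrangement of $1/W$ on $(0,1)$. Then $\log\ell(u)$ is a convex function of $\Phi^{-1}(u)$. The acceptance probability at rank $u$ is the decreasing function
$$A(u)=u\,\ell(u)+\int_u^1\ell,$$
and we have $\int_0^1\ell=1$, $a=2\int_0^1u\,\ell(u)\,du$ and $N=\int_0^11/A$.

Define $A_0$ in the same way from $\ell_0(u)=\exp(-s\Phi^{-1}(u)-s^2/2)$, with $s=\sqrt2z$. This has the same average acceptance probability, and $\int_0^11/A_0=I(a)$ by (2). Thus $E=\ell-\ell_0$ is orthogonal to $1$ and to $u$. We may assume $E\not\equiv0$.

Since $\log(\ell/\ell_0)$ is convex in $\Phi^{-1}(u)$, the set $\{E<0\}$ is an interval $(u_1,u_2)$. The two orthogonality relations force $0<u_1<u_2<1$. On $(0,u_1)$ both $\ell_0$ and $\ell/\ell_0-1$ are positive and decreasing, so $E$ decreases there.

Put $D(u)=\int_0^uE$. It changes sign once, from positive to negative, at some $u_*\in(u_1,u_2)$. Moreover $\int_0^1D=0$ and $A-A_0=uE-D$.

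This difference is nonpositive on $(0,u_1]$ because $E$ decreases, and on $[u_1,u_*]$ because $E\le0\le D$. For $u\ge u_*$, integration by parts gives
$$\int_0^u(A-A_0)=uD(u)+2\int_u^1D\le0 .$$
Hence $\int_0^uA\le\int_0^uA_0$ for all $u$, with equality at $u=1$. Both functions decrease, so the Hardy–Littlewood–Pólya majorization inequality gives $\int_0^1g(A)\le\int_0^1g(A_0)$ for convex $g$. Take $g(x)=1/x$, by monotone approximation. ∎

### A.3 Gaussian Targets

Let $\psi=\phi\circ\Phi^{-1}$. Then $\psi'=-\Phi^{-1}$ and $\psi''=-1/\psi$, so $\psi$ is concave.

*Proof of Lemma 4.* (a) By (4) and (5), the Hessian of $\Delta_j$ has trace and determinant both equal to $-\beta_j^2$. For $t$ near $0$,
$$\mathbb Ee^{t\Delta}=\prod_j\big(1+t(1-t)\beta_j^2\big)^{-1/2}=\mathbb Ee^{-2t(1-t)\zeta^2}.$$
The right side is the moment generating function of the mixture.

(b) Put $\zeta_1=|Z|\tan\vartheta$. Both $2\Phi(-\zeta)$ and $2\Phi(-\zeta_1)$ have mean $a$. When $d=1$ this forces $|\beta_1|/2=\tan\vartheta$, which gives equality.

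The S-inequality of Latała and Oleszkiewicz (1999) concerns a closed symmetric convex set and a symmetric slab with the same centered Gaussian measure. It states that after both are dilated by a factor of at least $1$, the convex set has at least the measure of the slab.

Apply it to the sets $\{u:\zeta\le x\}$. If $\mathbb P(\zeta\le x)\ge\mathbb P(\zeta_1\le x)$ for one $x>0$, then the same holds for all larger $x$. So the distribution function of $2\Phi(-\zeta)$ lies first below and then above that of $2\Phi(-\zeta_1)$. For variables with equal means this single crossing implies the stated convex order (Karlin and Novikoff, 1963).

(c) The product equals $(\mathbb Ee^{-\zeta^2})^{-2}$, which is at most $(\mathbb Ee^{-\zeta^2/2})^{-4}$. Part (b) with $g(x)=-\psi(x/2)$ gives $\mathbb Ee^{-\zeta^2/2}\ge\cos\vartheta=\sin(\pi a/2)$. This proves the first bound.

For the second, let $x_1=\Phi(-1)$. The function $\psi^2$ is convex on $[0,x_1]$ and concave on $[x_1,\frac12]$. Let $\Lambda$ equal $\psi^2$ on the first interval and continue along the tangent at $x_1$. Then $\Lambda$ is convex, $\Lambda\ge\psi^2$, and
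$$\frac{\Lambda(1/2)}{\psi(1/2)^2}=e^{-1}+2e^{-1/2}\int_0^1e^{-y^2/2}dy\le e^{-1}+2e^{-1/2}\big(1-\tfrac16+\tfrac1{40}\big)<\sqrt2 .$$
The function $\sqrt2\psi^2-\Lambda$ is concave on $[x_1,\frac12]$ and positive at both ends. So $\Lambda\le\sqrt2\psi^2$ on $[0,\frac12]$. Jensen's inequality gives
$$\sqrt2\,\mathbb E\psi(\Phi(-\zeta))^2\ge\Lambda(a/2)\ge\psi(a/2)^2 .$$
This says that $\mathbb Ee^{-\zeta^2}\ge e^{-z^2}/\sqrt2$. ∎

*Proof of Lemma 5.* The construction is independent across modes, so we drop the index $j$. Put
$$\gamma=|c|,\qquad v=\chi^2(1-\gamma),\qquad t=(\chi^2-1)(1-\gamma).$$
Then $\gamma+v=1+t$, $\;t/v=1-\chi^{-2}$ and $\beta^2=(1+\gamma)t^2/v$.

(a) Draw $m\mid q\sim\mathcal N(\gamma q,\gamma v)$, and then $q^\dagger\mid q,m\sim\mathcal N(m,v)$. This gives the correct law $q^\dagger\mid q\sim\mathcal N(\gamma q,\chi^2(1-\gamma^2))$. Gaussian conditioning gives
$$m\sim\mathcal N\big(0,\gamma(1+t)\big),\qquad\mu_m=\mathcal N\Big(\frac m{1+t},\frac v{1+t}\Big),\qquad\nu_m=\mathcal N(m,v).$$
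Hence $W_m(x)\propto e^{-tx^2/2v}$. The stable matrix (4) conserves $\chi^{-2}q^2+p^2$, so $\Delta=\frac t{2v}\big(q^2-(q^\dagger)^2\big)$, as claimed.

(b) Now $0\le t\le v$. A Gaussian integral gives
$$\int W_m\,d\mu_m=\frac{1+t}{\sqrt{1+2t}}\exp\frac{t^2m^2}{v(1+t)(1+2t)} .\tag{9}$$
Put $y=t^2/v$ and $x=t-\gamma y\ge0$. Averaging (9) over $m$ gives $(1+t)/\sqrt{1+2x}$. Since $t^2=y(1+t-\gamma)$ and $\beta^2=(1+\gamma)y$, the square of this average is
$$1+\frac{\beta^2+\gamma y^2+xy}{1+2x}\le1+\beta^2+\frac{\beta^4}4 .$$
The inequality uses $\gamma y^2\le\beta^4/4$ and $y\le\beta^2$. Take square roots and multiply over the modes.

(c) Let $S=q+q^\dagger$, which has variance $(1+\gamma)(2+t)$, and let $u$ be its standardization. Given $m$ and $S$,
$$q-q^\dagger\sim\mathcal N\Big(-\frac{tS}{2+t},\frac{4v}{2+t}\Big).$$
So the error of this mode is conditionally $\mathcal N(-\beta^2u^2/2,\beta^2u^2)$. Combining the modes gives $a_m=\mathbb E[2\Phi(-\zeta)\mid m]$, where $\zeta=\frac12(\sum_j\beta_j^2u_j^2)^{1/2}$.

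Let $\hat m$ be the standardization of $m$, omitting modes with $\gamma=0$. The squared correlation of $u$ and $\hat m$ is
$$\frac{\gamma(2+t)}{(1+\gamma)(1+t)}\le2\gamma .$$
Therefore $\zeta$ is a function of $\hat m$ and independent noise that is $\sqrt\delta$-Lipschitz in $\hat m$. Concavity of $\psi$ gives
$$|\nabla_{\hat m}(a_m/2)|\le\sqrt\delta\;\mathbb E[\psi(\Phi(-\zeta))\mid m]\le\sqrt\delta\,\psi(a_m/2).$$
Thus $z_m=-\Phi^{-1}(a_m/2)$ is $\sqrt\delta$-Lipschitz in $\hat m$, and Gaussian concentration gives $\mathbb P(|z_m-\mathbb Ez_m|>x)\le2e^{-x^2/2\delta}$.

Since $\Phi(-z)=\mathbb E\Phi(-z_m)$ and $a\ge a_0$, we also have $|z-\mathbb Ez_m|\le C\sqrt\delta$ for small $\delta$. Consequently
$$\mathbb E\big[(z_m-z)^2e^{4(z_m-z)^2}\big]\le C\delta .\tag{10}$$

The function $G(x)=I(2\Phi(-x))$ is $C^2$ on $[0,\infty)$. Indeed, the reciprocal of the denominator in (2) and its first two $s$-derivatives are bounded by $Ce^{C|y|}$, locally uniformly in $s$. Define
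$$Q(x)=G(x)-G(z)+\frac{G'(z)}{\phi(z)}\big(\Phi(-x)-\Phi(-z)\big),$$
so that $Q(z)=Q'(z)=0$. Taylor's theorem for $|x-z|\le1$, and (3) for $|x-z|>1$, give $Q(x)\le C(x-z)^2e^{4(x-z)^2}$. Finally $\mathbb EQ(z_m)=\mathbb EI(a_m)-I(a)$, so (10) completes the proof. ∎

### A.4 Effective Samples

*Proof of Theorem 9.* The chain on the retained modes is reversible and irreducible. With $\mathcal E$ its Dirichlet form, the variational formula for the asymptotic variance (Caracciolo et al., 1990) reads
$$T_j+1=2\sup_{g\in L^2}\{2\langle q_j,g\rangle-\mathcal E(g)\}.$$
Given $m$, let $q,q''$ be independent draws from $\mu_m$, with weights $W,W''$. Let $\tilde q$ be $q''$ with the sign changes used to define $q^\dagger$. The pair $(q,\tilde q)$ is exchangeable, and Lemma 5(a) gives
$$\mathcal E(g)=\tfrac12\,\mathbb E\big[(g(q)-g(\tilde q))^2/(W\vee W'')\big].$$

Use the notation $\gamma,v,t$ for mode $j$. Since $c_j\ge0$, we have $\tilde q_j=q_j''$ and $\mathbb E[q_j''\mid q]=rq_j$, where $r=\gamma/(1+t)\le c_j$. Hence
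$$2(1-r)\langle q_j,g\rangle=\mathbb E\big[(q_j-q_j'')(g(q)-g(\tilde q))\big].$$
Cauchy–Schwarz and $W\vee W''\le W+W''$ give
$$\langle q_j,g\rangle^2\le\frac{\mathcal E(g)}{(1-r)^2}\,\mathbb E\big[(q_j-q_j'')^2W\big].$$

Tilt the probability by $W/M$. By (9), $m_j$ is then centered Gaussian with variance at most $\gamma(1+t)(1+2t)$. Given $m$, the variable $q_j$ has law $\mathcal N\big(\frac{m_j}{1+2t},\frac v{1+2t}\big)$, while $q_j''$ is independent of it and keeps its law. Since $\gamma t^2\le vt$,
$$\frac1M\,\mathbb E\big[(q_j-q_j'')^2W\big]\le\frac{\gamma t^2+v(2+3t)}{(1+t)(1+2t)}\le\frac{2v}{1+t}=2(1-r).$$
It follows that $T_j+1\le4M/(1-r)\le2M(T_j^0+1)$. Lemmas 5(b) and 4(c), with (3), give $M\le2I(a)$. ∎
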